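# The cost of a dynamical dimension in random recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning adds structure to a network's random connectivity, and this structure is in general correlated with the random part. How much structure does a given amount of dynamics require? We answer this question for rate networks with Gaussian connectivity $J$ of strength $0<g<1$. We measure the added structure $P$ by its squared Frobenius norm, and the dynamics by the Hausdorff dimension $d$ of the global attractor. When first the network size and then $d$ tend to infinity, the least cost per dimension is exactly
$$p(g)=\tfrac18\left[8+20g^2-g^4-g(8+g^2)^{3/2}\right].$$
The lower bound holds simultaneously for all constant inputs and all matrices $P$, whatever their rank, statistics and dependence on $J$. If finitely many feedback directions are fixed independently of $J$ and only the readout is adapted, the least cost is $1-g^2$ instead. In operator norm, $\sqrt{p(g)}$ is the sharp threshold at which the largest attainable dimension changes from bounded to extensive. Finally, every inward-pointing $C^1$ flow on a $d$-dimensional ball can be approximated at these costs, if time may be slowed down and a constant input is allowed.

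## I. Introduction

The connectivity of a trained recurrent network is the sum of its random initialization $J$ and a learned part $P$. In echo state and FORCE learning, $P$ consists of fixed feedback vectors and trained readouts [3,4]. Gradient descent may change every weight, yet on simple tasks it also produces changes of approximately low rank [5]. In both cases $P$ depends on $J$.

Without the random part, the rank of $P$ bounds the dimension of the dynamics [6,7]. For low-rank structure independent of $J$, mean-field theory gives a detailed description [2]. Schuessler, Dubreuil, Mastrogiuseppe, Ostojic and Barak [1] showed that correlations change this picture. A single correlated term $mn^T$ can create many spectral outliers, and the limiting resource becomes its norm. One outlier at $\lambda$ requires $\|mn^T\|_F^2=\lambda^2-g^2$, so stronger randomness makes structure cheaper.

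Their analysis raises two questions. First, it passes from outliers to nonlinear dynamics by assuming Gaussian structure vectors, an assumption that trained networks violate [8]. Does any law survive for arbitrary structure? Second, only $n$ is allowed to depend on $J$. The authors left open how much this restriction limits a trained network.

Here we answer both questions for the dimension of the dynamics. When the rank is free, the outlier cost of Ref. [1] at $\lambda=1$ is the exact asymptotic cost per dimension for networks with fixed feedback directions. No choice of non-Gaussian readouts lowers it. When all weights may change, the exact cost is a different constant $p(g)$. At $g=0.8$, it is about 39 times smaller.

The constant itself is known. It is the limit of the squared least singular value of $1-J$ [13], and hence the cost of placing one eigenvalue at $1$ [12]. What is new is that saturation, time-dependent gains and non-normal interactions between modes cannot lower the cost per dimension. The elementary estimate based on $\|J\|\approx2g$ gives only $(1-2g)^2$, and gives nothing for $g\ge1/2$. Related work treats the Lyapunov spectra of untrained networks [9,10] and the role of weight norms in memory tasks [11]. We are not aware of an earlier sharp bound for arbitrary perturbations of a nonlinear random network.

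## II. Network model

We consider
$$\dot x=-x+(J+P)\phi(x)+I,\qquad x\in\mathbb R^N, \tag{1}$$
with $\phi=\tanh$ acting on each coordinate and a constant input $I$. The entries of $J$ are independent $\mathcal N(0,g^2/N)$, and $0<g<1$ throughout. *With high probability* means with probability tending to one as $N\to\infty$, all other parameters being fixed.

We compare two settings.

* **Free structure:** $P$ is any real matrix and may be chosen after seeing $J$.
* **Fixed feedback:** the range of $P$ lies in a subspace $E$ that is independent of $J$ and has dimension bounded in $N$. Thus $P=\sum_a m_an_a^T$, with fixed vectors $m_a$ and arbitrary readouts $n_a$.

The global attractor $\mathcal A$ is the union of all trajectories that are bounded on the whole time axis. It is compact and invariant. It contains every fixed point, limit cycle and chaotic attractor, together with their unstable manifolds. We write $\dim\mathcal A$ for its Hausdorff dimension.

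We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$\|X\|_{(k)}^2=\sum_{i\le k}\sigma_i^2,\qquad \omega_k(X)=\prod_{i\le k}\sigma_i .$$
The first quantity is the maximum of $\sum_j|Xv_j|^2$ over orthonormal $v_1,\dots,v_k$. It is at most $\|X\|_F^2$ and at most $k\|X\|^2$. The second is the largest factor by which $X$ expands a $k$-dimensional volume.

The constant in the abstract has the variational form
$$p=p(g)=\max_{0<b<1}\,b^2\Big(1-\frac{g^2}{1-b}\Big). \tag{2}$$
From now on $b$ denotes the maximizer. Note that $0<p<1-g^2$.

## III. Outliers at small norm

We begin with linear constructions, which give upper bounds on the cost. Let $V$ have $d$ orthonormal columns and set
$$P=(\lambda-J)VV^T,\qquad \lambda>1,\qquad I=0 . \tag{3}$$
Then $(J+P)V=\lambda V$. The origin has an unstable manifold of dimension at least $d$, so $\dim\mathcal A\ge d$.

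**Proposition 1.** Fix $d$ and $\varepsilon>0$, and let $I=0$. With high probability:

(a) Some $P$ of rank $d$ has $\|P\|_F^2\le pd+\varepsilon$ and $\dim\mathcal A\ge d$.

(b) If $E$ is spanned by $d$ independent standard Gaussian vectors, some $P$ with range $E$ has $\|P\|_F^2\le(1-g^2)d+\varepsilon$ and $\dim\mathcal A\ge d$.

(c) Some $P$ has $\|P\|\le\sqrt p+\varepsilon$ and $\dim\mathcal A\ge\alpha N$, where $\alpha=\alpha(g,\varepsilon)>0$.

*Proof.* We use the facts collected in Appendix A.

For (a), let $V$ consist of the $d$ least right singular vectors of $1-J$. Their singular values tend to $\sqrt p$. Take $\lambda$ close to one.

For (c), take all right singular vectors with singular value below $\sqrt p+\varepsilon/2$, and $\lambda=1+\varepsilon/2$. These vectors form a positive fraction of the total.

For (b), let $M$ be the $N\times d$ matrix of the Gaussian vectors, divided by $\sqrt N$. Put $X=(\lambda-J)^{-1}M$ and $V=X(X^TX)^{-1/2}$. Then $P=M(X^TX)^{-1/2}V^T$, and Eq. (A3) gives $\|P\|_F^2\to d(\lambda^2-g^2)$. Again take $\lambda$ close to one. ∎

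Part (b) is the single-outlier construction of Ref. [1], applied to $d$ feedback vectors.

## IV. Dimension of the global attractor

### A. Cost per dimension

Our main result is that no nonlinear mechanism asymptotically improves on these constructions.

**Theorem 2.** For every $0<g<1$ and $\varepsilon>0$ there is $k_0=k_0(g,\varepsilon)$ with the following property. Fix an integer $k\ge k_0$, and a subspace $E$ of bounded dimension that is independent of $J$. With high probability, simultaneously for all $P$ and all $I$:

(a) If $\dim\mathcal A\ge k$, then $\|P\|_{(k)}^2\ge(p-\varepsilon)k$.

(b) If $\dim\mathcal A\ge k$ and the range of $P$ lies in $E$, then $\|P\|_{(k)}^2\ge(1-g^2-\varepsilon)k$.

The same holds for every bounded $C^1$ nonlinearity with $|\phi'|\le1$.

The theorem concerns the finite network itself. It covers all initial conditions and all times, including invariant sets that a mean-field calculation would miss.

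### B. Consequences

**Exact cost.** For fixed $d\ge k_0$, Theorem 2 and Proposition 1 give, with high probability,
$$(p-\varepsilon)d\ \le\ \inf\{\|P\|_F^2:\ \dim\mathcal A\ge d\ \text{for some } I\}\ \le\ pd+\varepsilon . \tag{4}$$
With $d$ fixed Gaussian feedback vectors, the same holds with $1-g^2$ in place of $p$. Any other finite set of feedback vectors independent of $J$ obeys the same lower bound. As $g\to1$,
$$p(g)\sim\frac{32}{27}(1-g)^3,\qquad \frac{1-g^2}{p(g)}\sim\frac{27}{16(1-g)^2}. \tag{5}$$
The relative penalty for training only the readout therefore diverges at the edge of chaos.

**A sharp threshold.** Apply Theorem 2 with a suitably small error and $k=k_0$. With high probability, every $P$ with $\|P\|\le\sqrt p-\varepsilon$ and every $I$ give
$$\dim\mathcal A\le C(g,\varepsilon).$$
This includes full-rank perturbations with Frobenius norm of order $\sqrt N$. At norm $\sqrt p+\varepsilon$, Proposition 1(c) gives dimension proportional to $N$.

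**Cheap solutions are approximately low rank.** Suppose that $\dim\mathcal A\ge k\ge k_0$ and that $P$ is nearly optimal, $\|P\|_F^2\le(p+\varepsilon)k$. On the event of Theorem 2,
$$\sum_{i>k}\sigma_i(P)^2\le2\varepsilon k .$$
For small $\varepsilon$, almost all of the squared norm lies in a matrix of rank $k$, although no rank constraint was imposed.

### C. Growth of volumes

Along a trajectory, the derivative of the time-$T$ map is $e^{-T}\Psi(T)$, where
$$\dot\Psi=(J+P)D(t)\Psi,\qquad \Psi(0)=1, \tag{6}$$
and $D(t)=\operatorname{diag}\phi'(x(t))$. The gains $D(t)$ may depend on $J$ in an arbitrary way. We therefore bound volumes for all gains at once.

**Proposition 3.** For each $\delta>0$ there are $T$ and $k_0$, depending only on $g$ and $\delta$, such that the following holds with high probability for each fixed $k\ge k_0$. Let $P$ satisfy $u^2:=\|P\|_{(k)}^2/k\le1$. Let $D(t)$ be any measurable path of diagonal matrices with entries in $[-1,1]$. Then
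$$\frac{\log\omega_k(\Psi(T))}{kT}\le1+\frac{u^2-p}{2b^2}+\delta . \tag{7}$$
If the range of $P$ lies in $E$, with $E$ as in Theorem 2, then also
$$\frac{\log\omega_k(\Psi(T))}{kT}\le\sqrt{g^2+u^2}+\delta . \tag{8}$$

*Proof of Theorem 2.* Take $\delta=\varepsilon/4$. If the norm bound in (a) or (b) fails, Eq. (7) or (8) gives
$$\omega_k(e^{-T}\Psi(T))\le e^{-kT\varepsilon/4}$$
along every trajectory. The Douady–Oesterlé theorem [14] states that if a $C^1$ map sends a compact set onto itself, and its derivative satisfies $\sup\omega_k<1$ on that set, then the set has Hausdorff dimension less than $k$. Hence $\dim\mathcal A<k$. ∎

The same contraction of volumes holds in networks driven by time-dependent inputs, since Proposition 3 allows arbitrary gains.

The proof of Proposition 3 has three parts.

1. On any subspace of bounded dimension, $J$ acts approximately like $g(S+R^*)$, where $S$ and $R$ are isometries with orthogonal ranges. The splitting can be made compatible with a fixed sequence of gains (Appendix B). We derive this from Voiculescu's Fock-space model [16] and strong convergence [17,18].
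2. We correct the Euclidean volume by a function that records how each direction is divided between the two parts. The corrected volume satisfies a sharp differential inequality (Appendices C and D). The general idea of adding a Lyapunov function to a volume estimate is due to Leonov [15].
3. After rounding there are only $e^{CN}$ gain sequences. Gaussian concentration handles all of them at the expense of changing $J$ by a bounded Frobenius norm. This change is negligible when it is shared among many dimensions (Appendix D).

## V. Implementation of prescribed dynamics

In Proposition 1, the dimension comes from the unstable manifold of the origin. The same budget also suffices for an attracting manifold that carries prescribed nonlinear dynamics.

**Theorem 4.** Let $f$ be a $C^1$ vector field on the closed unit ball $\mathbb B\subset\mathbb R^d$ that points strictly inward on the boundary, and let $\varepsilon>0$. With high probability there are an input $I$ and a matrix $P$ of rank at most $d$ with
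$$\|P\|_F^2\le pd+\varepsilon$$
such that Eq. (1) has a forward-invariant, $C^1$-embedded copy of $\mathbb B$ that attracts a neighborhood. On this copy the dynamics read
$$t_0\dot\theta=\tilde f(\theta),\qquad \|\tilde f-f\|_{C^1}\le\varepsilon,$$
for some $t_0>0$.

The same holds in the fixed-feedback setting with $\|P\|_F^2\le(1-g^2)d+\varepsilon$, for a suitable $E$ whose dimension depends only on $f$ and $\varepsilon$.

The proof is in Appendix E. Almost all of the norm is spent on creating $d$ marginal modes. A bounded number of auxiliary neurons then shape the flow on these modes at negligible cost, in the spirit of classical approximation results [21].

For example, $f$ may have a normally hyperbolic attracting torus of dimension $d-1$. This torus persists in the network. The cost per dimension in Eq. (4) is thus asymptotically attained by stable attractors too.

## VI. Discussion

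We determined how much added connectivity a subcritical Gaussian network needs for each dimension of its dynamics. Correlations with the random part are valuable in a quantifiable way. Adapting the readout gives the cost $1-g^2$, and adapting the feedback directions as well gives $p(g)$. In both settings a linear construction is asymptotically optimal. The cost of outliers found in Ref. [1] therefore has a meaning beyond the Gaussian structure vectors for which their nonlinear theory was developed.

The results have limits. The dimension is fixed while $N\to\infty$, and our $k_0$ is very large, so we do not determine the exact cost of a single limit cycle or of bistability. The realizations in Theorem 4 are slow, and most of their neurons operate in the linear range. We also make no claim that a learning algorithm finds the cheapest solutions.

A natural remaining question is the cost under a rank constraint. Our optimal perturbations have rank $d$, whereas Ref. [1] found that placing many outliers with rank one takes exponentially large norm. Theorem 2 applies at rank one, but does not decide whether nonlinear dynamics can avoid this exponential growth.

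## Appendix A: Random matrix facts

Let $X_{ij}$, $1\le i,j\le q$, be independent $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. On the full Fock space over $2q^2$ letters, let $\ell_{ij}$ and $r_{ij}$ be the left creation operators. They are isometries with mutually orthogonal ranges, and their adjoints annihilate the vacuum $\Omega$. The operators
$$c_{ij}=\ell_{ij}+r_{ij}^*$$
form a free circular family, and $\Omega$ is cyclic for the $*$-algebra they generate [16].

**Strong convergence.** For every noncommutative $*$-polynomial $F$, almost surely,
$$\|F(X)\|\to\|F(c)\|,\qquad n^{-1}\operatorname{tr}F(X)\to\langle\Omega,F(c)\Omega\rangle . \tag{A1}$$
See Ref. [17], or apply Theorem 2.10 of Ref. [18] to $(X+X^T)/\sqrt2$ and $(X-X^T)/(\mathrm i\sqrt2)$.

For finitely many deterministic orthonormal vectors $f_l\in\mathbb R^n$, it follows that
$$\langle f_l,F(X)f_{l'}\rangle\to\delta_{ll'}\langle\Omega,F(c)\Omega\rangle \tag{A2}$$
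in probability. Indeed, by orthogonal invariance we may take the frame to be uniformly random. Given $X$, the left side then has mean $\delta_{ll'}n^{-1}\operatorname{tr}F(X)$ and variance $O(\|F(X)\|^2/n)$.

**The circular resolvent.** A circular operator $c$ has spectral radius one and a rotation-invariant distribution. The number $p(g)$ is the bottom of the spectrum, and of the spectral distribution, of $|1-gc|^2$. This is Proposition 2.7 of Ref. [13] at $\lambda=1/g$. The form (2) follows from their Eq. (2.11) by substituting $b=1/(1-z)$.

By Eq. (A1), any fixed number of least singular values of $1-J$ tend to $\sqrt p$. Moreover, a positive fraction of the singular values lie in any neighborhood of $\sqrt p$.

Applying Eq. (A1) to a high power of $J$ shows that the Neumann series of $(z-J)^{-1}$ converges uniformly for $|z|\ge g+\varepsilon$ and large $N$. Equations (A1) and (A2) therefore extend to resolvents. The vectors $c^j\Omega$ are orthonormal, so for $M$ as in Proposition 1,
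$$M^T(\lambda-J^T)^{-1}(z-J)^{-1}M\to\frac{1}{\lambda z-g^2}\,1_d,\qquad |\lambda|,|z|>g . \tag{A3}$$

## Appendix B: Splitting the random connectivity

Divide the neurons into $q$ blocks of size $n$, so that
$$\mathbb R^N=\mathbb R^q\otimes\mathbb R^n,\qquad J=gq^{-1/2}\sum_{i,j}e_{ij}\otimes X_{ij}.$$
Here $e_{ij}$ are the matrix units. For a set $Z$ of blocks, write $e_Z=\sum_{i\in Z}e_{ii}$.

**Lemma 5.** Fix $q,K,r$ and $\eta>0$, and let $E$ be deterministic with $\dim E\le r$. With high probability, uniformly in $E$, the following holds for every subspace $\mathcal W\subset\mathbb R^N$ of dimension at most $K$.

There are a real Hilbert space $H=\mathbb R^q\otimes H_0$, an isometry $\iota=1\otimes\iota_0:\mathbb R^N\to H$, isometries $S,R$ on $H$, and an orthogonal projection $Q=1\otimes Q_0$ such that
$$|\iota Jw-g(S+R^*)\iota w|\le\eta|w|\qquad(w\in\mathcal W), \tag{B1}$$
$$QR=R,\qquad QS=0,\qquad \|R^*(e_Z\otimes1)\|^2=|Z|/q\quad\text{for all }Z, \tag{B2}$$
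$$Q\iota E=0,\qquad S^*\iota E=0 . \tag{B3}$$

Probability may be read here as outer probability, since we use only the distance to the set of such matrices.

*Proof.* Take any sequence of subspaces $E$. Choose deterministic orthonormal vectors $f_1^n,\dots,f_{qr}^n$ whose span contains all block components of vectors in $E$. Every subsequence has a further subsequence along which Eqs. (A1) and (A2) hold almost surely for all polynomials. Fix such an outcome. It suffices to show that the conclusion holds for all large $n$ along this subsequence.

Suppose it fails for infinitely many $n$, with subspaces $\mathcal W_n$. Let $\mathcal W_n^0\subset\mathbb R^n$ be the span of their block components. Extend the $f_l^n$ to an orthonormal family of fixed size $K'$ whose span contains $\mathcal W_n^0$ and every $X_{ij}\mathcal W_n^0$.

Take a free ultrafilter on these $n$, and form the Hilbert ultraproduct $\mathcal H$ of the spaces $\mathbb C^n$. By Eq. (A1), the assignment $c_{ij}\mapsto(X_{ij})_n$ extends to a representation $\pi$ of $C^*(1,c_{ij})$ on $\mathcal H$. The classes $f_l=(f_l^n)_n$ are orthonormal.

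By Eq. (A2), the vectors $f_1,\dots,f_{qr}$ generate mutually orthogonal reducing subspaces. Each is a copy of the Fock representation with $f_l$ as vacuum. On these copies the operators $\ell_{ij}$ and $r_{ij}$ are already defined.

On their orthogonal complement we use the extension theorem for representations [19, Proposition 2.10.2]. It states that a representation of a $C^*$-subalgebra is a subrepresentation of the restriction of some representation of the larger algebra. We apply it to $C^*(1,c_{ij})\subset C^*(\ell_{ij},r_{ij})$.

We obtain a Hilbert space $H_0\supset\mathcal H$ carrying isometries $\ell_{ij},r_{ij}$ with orthogonal ranges. They satisfy
$$(\ell_{ij}+r_{ij}^*)|_{\mathcal H}=\pi(c_{ij}),\qquad \ell_{ij}^*f_l=r_{ij}^*f_l=0\quad(l\le qr).$$
Regard $H_0$ as a real Hilbert space and define
$$S=q^{-1/2}\sum e_{ij}\otimes\ell_{ij},\qquad R=q^{-1/2}\sum e_{ji}\otimes r_{ij},\qquad Q_0=\sum r_{ij}r_{ij}^* .$$
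Orthogonality of the ranges gives $S^*S=R^*R=1$, $QR=R$, $QS=0$ and $R^*(e_Z\otimes1)R=|Z|/q$. This proves Eq. (B2).

For each $n$, set $\iota_0f_l^n=f_l$ for $l\le K'$. Extend $\iota_0$ to an isometry of $\mathbb R^n$ into the infinite-dimensional space $H_0$. Then Eq. (B3) holds.

Finally, let $w_n\in\mathcal W_n^0$ be any bounded sequence. Both $w_n$ and $X_{ij}w_n$ lie in the span of the $f_l^n$. Along the ultrafilter, $\iota_0w_n$ therefore tends to the class $w=(w_n)_n$, and $\iota_0X_{ij}w_n$ tends to $\pi(c_{ij})w$. Thus the error in Eq. (B1) tends to zero, uniformly over unit vectors of $\mathcal W_n$. This contradicts the choice of $\mathcal W_n$. ∎

## Appendix C: A scalar inequality

For $s\in[0,1]$ and $\vartheta\in\mathbb R$, put
$$\xi(s,\vartheta)=\Big((1-s\vartheta)\sqrt{1-s},\ \big(1+(1-s)\vartheta\big)\sqrt s\Big)\in\mathbb R^2 .$$

**Lemma 6.** For every $\delta>0$ there is a polynomial $\psi$ such that $\xi=\xi(s,\psi'(s))$ satisfies
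$$g|\xi_1|+(g\sqrt s+u)|\xi|\le1+\frac{u^2-p}{2b^2}+\delta \tag{C1}$$
for all $s\in[0,1]$ and $u\ge0$.

*Proof.* Fix $s$ and write $e=(e_1,e_2)=(\sqrt{1-s},\sqrt s)$. Let $\mathcal K$ be the set of points within distance $ge_2$ of the segment $[-g,g]\times\{0\}$. Its support function is $h(\xi)=g|\xi_1|+ge_2|\xi|$.

We first show that $\varrho=\operatorname{dist}(ze,\mathcal K)$ satisfies
$$\varrho^2\ge p+2b^2(z-1)\qquad\text{for all }z\in\mathbb R . \tag{C2}$$
The right side is the tangent at $z=1$ of the convex function
$$\varphi(z)=b^2\Big(z^2-\frac{g^2}{1-b}\Big).$$
For $z\le g$, the tangent is at most $\varphi(g)<0$. For $z>g$, it suffices to prove $\varrho^2\ge\varphi(z)$.

If $ze_1\ge g$, the nearest point of the segment is $(g,0)$. Hence
$$z^2+g^2-2zge_1\le(\varrho+ge_2)^2\le\frac{\varrho^2}{b}+\frac{g^2(1-e_1^2)}{1-b}.$$
Inserting $g^2e_1^2/(1-b)-2zge_1\ge-(1-b)z^2$ gives $\varrho^2\ge\varphi(z)$.

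If $ze_1<g$, then $\varrho=(z-g)e_2$. This is at least its value for the unit vector with $e_1=g/z$, which the previous case covers. This proves Eq. (C2).

Now minimize the convex, coercive function $\Phi(\xi)=h(\xi)+b^2|\xi|^2/2$ on the line $\langle\xi,e\rangle=1$. At the minimizer $\xi_*$ there are a multiplier $z$ and a point $y\in\mathcal K$ with
$$ze=y+b^2\xi_*,\qquad \langle y,\xi_*\rangle=h(\xi_*).$$
Pairing with $\xi_*$ gives $z=h(\xi_*)+b^2|\xi_*|^2$. By Eq. (C2),
$$\Phi(\xi_*)=z-\frac{|ze-y|^2}{2b^2}\le1-\frac{p}{2b^2}.$$

For $0<s<1$, the points $\xi(s,\vartheta)$ fill the line. For $s=0$ or $1$, the minimizer is $e=\xi(s,0)$. So for each $s$, some $\vartheta$ satisfies the last bound.

The function $\Phi(\xi(s,\vartheta))$ is jointly continuous and is convex in $\vartheta$. A partition of unity gives a continuous choice $\vartheta(s)$ with error at most $\delta/2$. Uniform approximation gives a polynomial choice $\psi'$ with error at most $\delta$. Equation (C1) now follows from $u|\xi|\le b^2|\xi|^2/2+u^2/(2b^2)$. ∎

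## Appendix D: Proof of the volume bound

We first fix the constants. Take $\psi$ from Lemma 6 with error $\delta/3$, and $\tau\ge1$ with $2\tau^{-1/2}\le\delta/3$. Set
$$\nu=\max\Big\{\sqrt\tau,\ \max_s|\xi(s,\psi'(s))|\Big\},\qquad \eta=\min\Big\{\frac16,\frac{\delta}{171\nu}\Big\},$$
$$T=\frac3\delta\Big(\max_{[0,1]}|\psi|+\log\tau+1\Big).$$
Choose an integer $L\ge3T/\eta$, put $A=(2L+1)^L$, and choose an integer $q\ge A/\eta^2$. Finally let
$$\rho^2=2+2\log A,\qquad k_0=\lceil(2\rho/\eta)^2\rceil .$$
None of these depends on $k$, $E$ or $N$. We condition on $E$ and work on the high-probability event $\|J\|\le3$.

We may assume that $q$ divides $N$. Otherwise add fewer than $q$ neurons with gain zero, extending $J$ by independent entries and $P$ by zeros. The original propagator is a submatrix of the new one, so $\omega_k$ can only increase. The normalization of $J$ changes by a factor $1+o(1)$, which affects neither Lemma 5 nor the concentration bound below.

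### 1. Rounding the gains

Divide $[0,T]$ into $L$ equal intervals. On each, replace every entry of $D(t)$ by its mean, rounded toward zero to a multiple of $1/L$. The resulting path $\bar D$ satisfies
$$\Big\|\int_0^t(D-\bar D)\Big\|\le 3T/L\le\eta .$$
Each neuron has at most $A$ possible gain profiles, so there are at most $A^N$ paths $\bar D$.

For each such path, sort the neurons by profile and cut them into $q$ equal blocks. Let $Z$ be the set of blocks that contain more than one profile. Then $|Z|/q\le A/q\le\eta^2$.

Put $\Gamma(t)=1+J\int_0^t(D-\bar D)$, so that $\|\Gamma-1\|\le3\eta\le1/2$. The matrix $\tilde\Psi=\Gamma^{-1}\Psi$ has generator
$$\Gamma^{-1}\big[J\bar D+PD+(J+P)D(\Gamma-1)\big].$$
We have $\|J\|_{(k)}+\|P\|_{(k)}\le4\sqrt k$. Hence this generator differs from $J\bar D+PD$ by at most $48\eta\sqrt k$ in the norm $\|\cdot\|_{(k)}$.

### 2. Treating all gains at once

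Fix $k\ge k_0$. Choose a finite time grid in $[0,T]$ whose mesh $\Delta$ satisfies $e^{13\sqrt k\Delta}-1\le\eta$. Let $K$ be $kL$ times the number of grid points.

For each $\bar D$, let $\mathcal G(\bar D)$ be the set of matrices of norm at most three that satisfy the conclusion of Lemma 5 for the associated blocks. For large $N$, the closure of each such set has Gaussian measure at least $1/2$.

Gaussian isoperimetry [20] states that a Gaussian vector with independent coordinates of variance $\sigma^2$ lies farther than $\rho$ from a set of measure at least $1/2$ with probability at most $e^{-\rho^2/(2\sigma^2)}$. Here $\sigma^2\le1/N$. Therefore
$$\Pr\big(\operatorname{dist}_F(J,\mathcal G(\bar D))>\rho\ \text{for some }\bar D\big)\le A^Ne^{-N\rho^2/2}=e^{-N}.$$

Outside this event, the rest of the argument is deterministic. Given $P$ and $D$, choose $J_0\in\mathcal G(\bar D)$ with $\|J-J_0\|_F\le2\rho\le\eta\sqrt k$. Then
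$$\dot{\tilde\Psi}=(J_0\bar D+PD+Y)\tilde\Psi,\qquad \|Y(t)\|_{(k)}\le49\eta\sqrt k . \tag{D1}$$

### 3. Splitting the velocity

Let $V(0)$ be any orthonormal $k$-frame and put $V(t)=\tilde\Psi(t)V(0)$. The generator in Eq. (D1) has norm at most $13\sqrt k$. Every unit vector in the range of $V(t)$ is therefore within $\eta$ of the range of $V(t')$, for a nearby grid time $t'$.

Let $\mathcal W$ be spanned by the columns of $\bar D(t)V(t')$, over the $L$ values of $\bar D$ and all grid times $t'$. Then $\dim\mathcal W\le K$. Take $\iota,S,R,Q$ from Lemma 5 for $J_0$ and $\mathcal W$. They do not depend on time.

Let $v$ lie in the range of $V(t)$, and put $w=\bar D(t)v$. Equation (B1) and the approximation above give
$$|\iota J_0w-g(S+R^*)\iota w|\le7\eta|v| .$$
Write $w=(D^\circ\otimes1)v+w_Z$. Here $D^\circ$ is the diagonal $q\times q$ matrix of gains on the unmixed blocks, set to zero on $Z$, and $w_Z$ is supported on $Z$. We have $R^*=R^*Q$, and $Q$ commutes with $D^\circ\otimes1$. Together with Eq. (B2), this gives
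$$|R^*\iota(D^\circ\otimes1)v|\le|Q\iota v|,\qquad |R^*\iota w_Z|\le\eta|v| .$$
The velocity $y=(J_0\bar D+PD+Y)v$ thus decomposes as
$$\iota y=gS\iota w+\chi+\iota PDv+\zeta, \tag{D2}$$
with
$$|w|\le|v|,\qquad |\chi|\le g|Q\iota v|,\qquad |\zeta|\le8\eta|v|+|Yv| .$$

### 4. Free structure

Put $G=\iota^*Q\iota$, so that $0\le G\le1$. Define the corrected log-volume
$$\Lambda(V)=\tfrac12\log\det V^TV+\tfrac12\operatorname{tr}\psi\big((V^TV)^{-1}V^TGV\big).$$
A constant change of basis of the columns changes $\Lambda$ only by a constant. To compute its derivative at a given time, we may therefore take the columns $v_j$ to be orthonormal, with $V^TGV=\operatorname{diag}(s_j)$. Let $y_j$ be their velocities. For almost every time,
$$\dot\Lambda=\sum_j\big\langle v_j+\psi'(s_j)(G-s_j)v_j,\ y_j\big\rangle=\sum_j\langle\Xi_j,\iota y_j\rangle,$$
where $\Xi_j=\big(1+\psi'(s_j)(Q-s_j)\big)\iota v_j$.

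With $\xi=\xi(s_j,\psi'(s_j))$, we have $|(1-Q)\Xi_j|=|\xi_1|$ and $|\Xi_j|=|\xi|\le\nu$. Put $u_j=|PDv_j|$. Since $QS=0$, Eq. (D2) gives
$$\langle\Xi_j,\iota y_j\rangle\le g|\xi_1|+(g\sqrt{s_j}+u_j)|\xi|+\nu(8\eta+|Yv_j|).$$
Moreover,
$$\sum_ju_j^2\le ku^2,\qquad \sum_j|Yv_j|\le49\eta k . \tag{D3}$$
Lemma 6 now yields
$$\frac{\dot\Lambda}{k}\le1+\frac{u^2-p}{2b^2}+\frac\delta3+57\nu\eta ,$$
and $57\nu\eta\le\delta/3$.

Integrate over $[0,T]$. Removing the correction at both ends costs at most $k\max|\psi|$. Multiplication by $\Gamma(T)$ costs at most $k\log(3/2)$. Together these are at most $kT\delta/3$. Maximizing over $V(0)$ proves Eq. (7).

### 5. Fixed feedback

Now let the range of $P$ lie in $E$, and use
$$\Lambda(V)=\tfrac12\log\det V^T(1-G+\tau G)V .$$
Choose the columns $v_j$ orthonormal for this metric. Then $V^TV\le1$, so Eq. (D3) still holds. We have $\dot\Lambda=\sum_j\langle\Xi_j,\iota y_j\rangle$, with $\Xi_j=(1-Q+\tau Q)\iota v_j$ and $|\Xi_j|\le\sqrt\tau\le\nu$.

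Fix $j$ and write $a=|(1-Q)\iota v_j|$ and $a'=|Q\iota v_j|$, so that $a^2+\tau a'^2=1$. By Eqs. (B2) and (B3), the terms $gS\iota w$ and $\iota PDv_j$ in Eq. (D2) are orthogonal and are both annihilated by $Q$. The first three terms of Eq. (D2) therefore contribute at most
$$
\begin{aligned}
a\sqrt{g^2(a^2+a'^2)+u_j^2}+(a+\tau a')ga'
&\le a\sqrt{g^2a^2+u_j^2}+g(1-a^2)+2\tau^{-1/2}\\
&\le\sqrt{g^2+u_j^2}+\delta/3 .
\end{aligned}
$$
The last step is Cauchy–Schwarz with the unit vector $(a,\sqrt{1-a^2})$. Summing over $j$ and using concavity gives
$$\dot\Lambda/k\le\sqrt{g^2+u^2}+\delta/3+57\nu\eta .$$
The difference between $\Lambda$ and the Euclidean log-volume lies in $[0,\tfrac k2\log\tau]$. Integrating as before proves Eq. (8). ∎

## Appendix E: Construction of prescribed dynamics

We may take $\varepsilon$ so small that every field within $\varepsilon$ of $f$ points strictly inward. Finite sums of exponentials are dense in $C^1(\mathbb B)$, because their difference quotients in the exponent approximate all polynomials. Choose $K$ and matrices $B\in\mathbb R^{d\times K}$ and $C\in\mathbb R^{K\times d}$ such that
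$$\|Be^{-2C\theta}-f(\theta)\|_{C^1}\le\varepsilon/2 , \tag{E1}$$
where the exponential acts on each coordinate.

Set aside $K$ auxiliary neurons. Write the blocks of $J$ as $J_{11},J_{12},J_{21},J_{22}$, with $J_{11}$ of size $N-K$. Let $\mathcal R(z)=(z-J_{11})^{-1}$.

### 1. Marginal modes

For free structure, let $V$ consist of the $d$ least right singular vectors of $1-J_{11}$. For fixed feedback, let $V=X(X^TX)^{-1/2}$ with $X=\mathcal R(1)M$, where $M$ is Gaussian as in Proposition 1, with $N-K$ rows. In both cases put
$$U=(1-J_{11})V,\qquad F(z)=V^T\mathcal R(z)V .$$
Then $\|U\|_F^2$ tends to $pd$ or $(1-g^2)d$, respectively, and
$$1-V^T\mathcal R(z)U=(z-1)F(z). \tag{E2}$$

The range of $V$ is uniformly distributed, by orthogonal invariance. Hence its largest row norm tends to zero in probability. By independence, $J_{21}V$ and $V^T\mathcal R(1)J_{12}$ also tend to zero in probability.

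It suffices to argue along subsequences on which these limits, and those of Appendix A, hold almost surely. Fix such an outcome. If the conclusion failed for infinitely many $N$, Montel's theorem would give a subsequence of those $N$ on which $F$ converges locally uniformly in $|z|>g$, say to $F_\infty$. We construct the network for all large $N$ in this subsequence. The constants below are independent of $N$.

For $|z|\ge1$ we have
$$\limsup_N\|V^T\mathcal R(z)U\|\le1/|z| . \tag{E3}$$
For free structure, $\|U\|\to\sqrt p$, while rotation invariance and the maximum principle give $\|z(z-gc)^{-1}\|\le p^{-1/2}$. For fixed feedback, Eq. (A3) gives the limit $(1-g^2)/(z-g^2)$, which has modulus at most $1/|z|$.

By Eqs. (E2) and (E3), $F_\infty(z)$ is invertible when $\operatorname{Re}z\ge1$ and $z\ne1$. For real $z>1$, its least singular value is at least $1/z$, so it is invertible at $z=1$ too. By compactness there is $\gamma\in(0,1-g)$ such that $F^{-1}$ is uniformly bounded on $\{\operatorname{Re}z\ge1-\gamma,\ |z|\le10\}$.

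We have $\|J_{11}+UV^T\|\le5$, and
$$(z-J_{11}-UV^T)^{-1}=\mathcal R+\frac{\mathcal RUF^{-1}V^T\mathcal R}{z-1}.$$
Contour integration shows that $A_1=J_{11}+UV^T-1$ satisfies
$$e^{tA_1}=VW^T+O(e^{-\gamma t}),\qquad W^T=F(1)^{-1}V^T\mathcal R(1). \tag{E4}$$
Here $\|W\|$ is bounded, $W^TV=W^TUF(1)=1$, $W^TA_1=0$ and $W^TJ_{12}\to0$.

### 2. Connectivity and input

For small $\mu>0$ and large $\beta$, define
$$P=\begin{pmatrix}U\\ \mu C\end{pmatrix}\begin{pmatrix}V^T&-\mu F(1)B\end{pmatrix},\qquad I=\begin{pmatrix}0\\ \beta\mathbf 1\end{pmatrix}-(J+P)\begin{pmatrix}0\\ \mathbf 1\end{pmatrix},$$
where $\mathbf 1$ is the vector of $K$ ones. Then $P$ has rank at most $d$, and $\|P\|_F^2=\|U\|_F^2+O(\mu^2)$. Fix $\mu$ so that the required norm bound holds. For fixed feedback, the range of $P$ lies in $E=\operatorname{range}(M)\oplus\mathbb R^K$, which is independent of $J$.

Write the network state as $(x,\beta\mathbf 1+h)$. Equation (1) becomes
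$$\frac{d}{dt}\begin{pmatrix}x\\h\end{pmatrix}=\begin{pmatrix}A_1&0\\ J_{21}+\mu CV^T&-1\end{pmatrix}\begin{pmatrix}x\\h\end{pmatrix}+(J+P)\begin{pmatrix}n_1\\n_2\end{pmatrix}, \tag{E5}$$
with $n_1=\tanh x-x$ and $n_2=\tanh(\beta\mathbf 1+h)-\mathbf 1$.

Introduce coordinates $\theta=\mu W^Tx$ and $Y$ by
$$\begin{pmatrix}x\\h\end{pmatrix}=\begin{pmatrix}V/\mu\\ C+J_{21}V/\mu\end{pmatrix}\theta+Y .$$
By Eq. (E4), the linear part of Eq. (E5) leaves $\theta$ fixed and contracts $Y$ at rate $\gamma$, with constants independent of $N$. The exact equation for $\theta$ is
$$\dot\theta=\mu W^Tn_1+\mu W^TJ_{12}n_2-\mu^2Bn_2 . \tag{E6}$$

### 3. The invariant manifold

Put $\kappa=2e^{-2\beta}$, and consider the region $|\theta|\le3$, $|Y|\le2\kappa^{2/3}$. We first take $\kappa$ small and then $N$ large. In this region,
$$n_2=-\kappa e^{-2h}+O(\kappa^2)\quad\text{in }C^1 .$$
Since the rows of $V$ tend to zero uniformly, we also have
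$$|n_1|\le\|x\|_{\ell^6}^3=O(\kappa^2),\qquad \|\partial_xn_1\|\le\|x\|_{\ell^\infty}^2=O(\kappa^{4/3}).$$

Multiply the nonlinear term of Eq. (E5) by a smooth cutoff that is supported in this region and equals one for $|\theta|\le2$, $|Y|\le\kappa^{2/3}$. The result has supremum $O(\kappa)$ and Lipschitz constant $O(\kappa^{1/3})$.

We apply the global center manifold theorem [22]. For a linear part as above and a bounded $C^1$ nonlinearity with sufficiently small Lipschitz constant, it gives an invariant, exponentially attracting $C^1$ graph $Y=\Upsilon(\theta)$. The supremum and Lipschitz constant of $\Upsilon$ are bounded by constant multiples of those of the nonlinearity. All constants depend only on the linear decay and projection bounds.

Thus $\Upsilon=O(\kappa)$ and $\partial_\theta\Upsilon=O(\kappa^{1/3})$. Over $|\theta|\le2$, the graph lies where the cutoff equals one, so it carries the dynamics of the original network.

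On the graph, $h=C\theta+O(\kappa^{1/3})+o(1)$ in $C^1$, where $o(1)$ refers to $N\to\infty$. Equation (E6) becomes
$$\dot\theta=\kappa\mu^2\Big[Be^{-2C\theta}+O(\kappa^{1/3})+o(1)\Big]\quad\text{in }C^1 .$$
For small $\kappa$ and large $N$, Eq. (E1) shows that the bracket is within $\varepsilon$ of $f$ on $\mathbb B$. It therefore points strictly inward on a thin shell around the unit sphere. Hence the graph over $\mathbb B$ is forward invariant and attracts a neighborhood. Taking $t_0=1/(\kappa\mu^2)$ proves Theorem 4. ∎
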